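# A Short Proof That Label Noise Recovers Low-Rank Matrices in Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a recent separation theorem for matrix sensing with two-layer linear networks. The theorem says that gradient descent from a large initialization misses a low-rank target, while label-noise SGD from the same point recovers it to any accuracy. The known proof uses a diffusion-limit theorem for SGD, invariant manifold theory, a nonsmooth Kurdyka–Łojasiewicz inequality, the geometry of balanced factorizations, and restricted isometries. Ours uses none of these. Three one-step inequalities control the whole stochastic trajectory, and one quadratic form excludes every incorrect limit. The hypotheses are unchanged, and the lower bound has a slightly better constant.

## 1 Introduction

An over-parameterized model can fit its data in many ways, and the training algorithm decides which fit is returned. Noise in the algorithm can change this decision. For diagonal linear networks, Li et al. (2022) showed that label noise leads SGD to a sparse predictor from initializations at which gradient descent generalizes poorly.

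The analogous result for low-rank matrices is recent. It appears in Anonymous (2026) and, with the same statement and strategy, in Stéphanovitch & Stromme (2026). To our knowledge this is the only proof. It is long, and it leaves the stochastic analysis to the limit theorem of Li et al. (2022), which in turn rests on Katzenberger (1991). This raises a question:

*How much of this machinery does the separation need?*

We show that most of it can be removed. Beyond undergraduate analysis and probability, we use three standard Gaussian estimates, Sard's theorem in parametric form, and Łojasiewicz's classical convergence theorem. We import no result about SGD, matrix factorization, or low-rank recovery.

### 1.1 Main contributions

We reprove the following result in full.

**Theorem 1 (informal).** *Observe a rank-$r$ matrix of size $d_1\times d_2$ through order $r(d_1+d_2)$ Gaussian measurements, and fit $UV^\top$ with a small step size. From a large initialization, gradient descent ends far from the target. From any full-rank initialization, label-noise SGD comes arbitrarily close to it with high probability.*

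We keep the outline of the original argument: SGD follows a flow that decreases sharpness, and this flow finds the target. The table shows what changes. Its numbering refers to Anonymous (2026).

| Step | Original proof | This proof |
|---|---|---|
| GD fails | Comparison with a linearized trajectory (Appendix A) | One telescoping bound on path length |
| The flattest fit is the target | Restricted isometry, whitening, block decomposition (Lemmas 19–23) | One norm inequality on the kernel |
| Wrong limits are regular | Asymptotic balance and fixed-rank geometry (results 29–33) | Sard's theorem applied to the factors themselves |
| Wrong limits are impossible | Nonsmooth KL inequality, duality, invariant cones (results 28, 34–36) | Classical Łojasiewicz and one quadratic form |
| The endpoint map is smooth | Invariant manifold theorem and patching (results 38, 39, 45) | A uniform limit of holomorphic maps |
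| SGD follows the flow | Imported diffusion limit (results 40, 46) | Three one-step inequalities, proved here |

### 1.2 Related work

**Noise and slow dynamics.** Blanc et al. (2020) and Damian et al. (2021) linked label noise to the trace of the Hessian. Observing a noisy process through the endpoint map of the deterministic flow is Katzenberger's idea. Li et al. (2022) applied it to SGD and found the drift in our Lemma 4(iii), citing Falconer (1983) for smoothness of the map. Stéphanovitch & Stromme (2026, Section 3.2) explain this drift by a non-rigorous Taylor expansion before invoking the limit theorem. We add the estimates that turn such an expansion into a proof. Gu et al. (2023) give weak error bounds for more general noise.

**Gradient descent for matrix factorization.** The failure of gradient descent is a case of lazy training (Chizat et al., 2019), and path-length bounds like ours appear in Oymak & Soltanolkotabi (2019). Conservation of $U^\top U-V^\top V$ (Du et al., 2018) is a standard route to convergence of gradient flow. It is used in the original proof and by Zhang & Peyré (2026).

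**Flatness and low-rank recovery.** Ding et al. (2024) proved that the flattest interpolator recovers the target; see also Gatmiry et al. (2023). We rederive this by the spherical-section argument of Kashin & Temlyakov (2007) and Dvijotham & Fazel (2010). Our multiplier matrix is the usual certificate for factorized semidefinite programs (Boumal et al., 2016), and our quadratic form is an instability function in the sense of Chetaev (1961). Three ideas in the flow analysis come from the original proof: using generic transversality, preserving rank through a determinant identity (see also Varre et al., 2024), and playing an expanding direction against boundedness.

## 2 Gradient descent misses the target and label-noise SGD finds it

### 2.1 Sensing model and algorithms

Norms without a subscript are Euclidean or Frobenius, and $\|\cdot\|_*$ is the nuclear norm.

**Measurements.** The target $M_\star\in\mathbb R^{d_1\times d_2}$ has rank $r\ge1$. The matrices $A_1,\dots,A_n$ have independent $N(0,1)$ entries. Put $\mathcal A(M)=(\langle A_i,M\rangle)_{i\le n}$ and $y=\mathcal A(M_\star)$.

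**Factorized model.** Let $m\ge d_1+d_2$. For $U\in\mathbb R^{d_1\times m}$ and $V\in\mathbb R^{d_2\times m}$, write
$$
W=\begin{pmatrix}U\\V\end{pmatrix},\qquad M(W)=UV^\top,\qquad g(W)=\mathcal A(M(W))-y,\qquad L=\frac{\|g\|^2}{2n}.
$$
Let $\Omega$ be the open set of stacks $W$ of full row rank, and let $\Gamma=\{g=0\}$ be the set of interpolators.

**Initialization.** Fix $W_0\in\Omega$ before the measurements are drawn. Set $M_0=M(W_0)$ and
$$
\alpha=\min\{\sigma_{\min}(U_0),\sigma_{\min}(V_0)\},\qquad
\kappa=\frac{\sigma_{\max}(U_0)^2+\sigma_{\max}(V_0)^2}{\sigma_{\min}(U_0)^2+\sigma_{\min}(V_0)^2}.
$$

**The two algorithms.** Gradient descent iterates $W_{k+1}=W_k-\eta\nabla L(W_k)$. Label-noise SGD iterates
$$
W_{k+1}=W_k-\eta\,\big(g_{i_k}(W_k)-\xi_k\big)\nabla g_{i_k}(W_k),\tag{1}
$$
where all $i_k\in\{1,\dots,n\}$ and $\xi_k\in\{-\sigma,\sigma\}$ are uniform and independent.

### 2.2 The separation theorem

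**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Suppose $Cr(d_1+d_2)\le n\le d_1d_2/2$. Outside a set of sensing matrices of probability at most $Ce^{-cn}$, both statements below hold for all $\varepsilon,\delta,\sigma\in(0,1)$ and all small enough $\eta>0$.*

*(a) If $\alpha^2\ge C\kappa^{3/2}\|M_\star-M_0\|$, gradient descent converges to some $W_\infty\in\Gamma$, and*
$$
\|M(W_\infty)-M_\star\|\ge\frac{\|M_\star-M_0\|}{4\kappa}.
$$

*(b) For some finite $N_\eta$, label-noise SGD satisfies*
$$
\mathbb P\big(\|M(W_{N_\eta})-M_\star\|\le\varepsilon\|M_\star\|\big)\ge1-\delta,
$$
*where the probability is over $(i_k,\xi_k)_{k\ge0}$.*

The original statement has $4\sqrt2\,\kappa$ in place of $4\kappa$ and leaves the threshold on $\alpha$ implicit. As there, part (b) puts no condition on $\alpha$.

## 3 Why the two algorithms separate

This section states the steps of the argument, and the appendices prove them. We begin with notation. For $Z\in\mathbb R^{d_1\times d_2}$ put
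$$
\widehat Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad H_i=\widehat{A_i},\qquad G(W)=\frac1n\mathcal A^*g(W).
$$
Then $g_i(W)=\frac12\langle W,H_iW\rangle-y_i$, so $\nabla g_i=H_iW$ and $\nabla L=\widehat GW$. Also
$$
\|\widehat ZW\|^2=\|ZV\|^2+\|Z^\top U\|^2\ge\big(\sigma_{\min}(U)^2+\sigma_{\min}(V)^2\big)\|Z\|^2.\tag{2}
$$
The *sharpness* is
$$
J(W)=\tfrac12\langle W,SW\rangle,\qquad S=\frac1n\sum_iH_i^2=\operatorname{diag}(S_L,S_R),
$$
where $S_L=\frac1n\sum_iA_iA_i^\top$ and $S_R=\frac1n\sum_iA_i^\top A_i$.

A point $W\in\Gamma$ is *regular* if $H_1W,\dots,H_nW$ are linearly independent. The regular points form a real-analytic submanifold $\Gamma_{\rm reg}$, and these $n$ matrices span its normal space at $W$.

Finally, let $a=\sigma_{\min}(U_0)^2+\sigma_{\min}(V_0)^2\ge2\alpha^2$. The self-adjoint map
$$
K(Z)=U_0U_0^\top Z+ZV_0V_0^\top
$$
has spectrum in $[a,\kappa a]$. Put $Z_0=K^{-1}(M_\star-M_0)$, which does not depend on the measurements.

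**Lemma 2 (The sensing event).** *For $n$ as in Theorem 1, with probability at least $1-Ce^{-cn}$:*

- *(G1) the $n$ singular values of $\mathcal A$ lie in $[\frac14\sqrt{d_1d_2},\,2\sqrt{d_1d_2}]$;*
- *(G2) $S_L$ and $S_R$ are positive definite, each with condition number at most $4$;*
- *(G3) $\|\Delta\|_*\ge16\sqrt r\,\|\Delta\|$ for all $\Delta\in\ker\mathcal A$;*
- *(G4) $\operatorname{dist}(Z_0,\operatorname{range}\mathcal A^*)\ge\frac12\|Z_0\|$;*
- *(G5) every $W\in\Gamma$ with $M(W)\ne M_\star$ is regular.*

In the rest of this section and in Appendices A–D, we fix sensing matrices with these properties. With $\mu=d_1d_2/n$, property (G1) gives
$$
\mu L/8\le\|G\|^2\le8\mu L.\tag{3}
$$
Together with (2), it also gives $\Gamma\cap\Omega\subset\Gamma_{\rm reg}$.

### 3.1 Gradient descent travels too little to find the target

From a large initialization, the whole path of gradient descent has length $O(1/\alpha)$. The product therefore moves almost within the subspace $K(\operatorname{range}\mathcal A^*)$. By (G4), that subspace is far from $M_\star-M_0$.

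**Proposition 3 (Gradient descent fails).** *Statement (a) of Theorem 1 holds with $C=6144$ for all small enough $\eta$.*

### 3.2 Label noise moves the endpoint along the sharpness flow

Let $\operatorname{grad}J(Y)$ be the projection of $SY$ onto the tangent space of $\Gamma_{\rm reg}$ at $Y$. The *sharpness flow* is
$$
\dot Y_t=-\operatorname{grad}J(Y_t).\tag{4}
$$
Let $\Phi(W)$ be the limit of the gradient flow of $L$ started at $W$. A Taylor expansion of $\Phi$ over one step of (1) involves
$$
u_i(W)=D\Phi(W)[H_iW],\qquad b(W)=\frac1n\sum_iD^2\Phi(W)[H_iW,H_iW].
$$

**Lemma 4 (The endpoint map).** *The map $\Phi:\Omega\to\Gamma\cap\Omega$ is well defined, and:*

*(i) For compact $\mathcal K\subset\Omega$ and $\ell<\infty$, the set $\{W\in\Omega:\Phi(W)\in\mathcal K,\ L(W)\le\ell\}$ lies in a compact subset of $\Omega$. Its points satisfy $\|W-\Phi(W)\|\le C_{\mathcal K,\ell}\sqrt{L(W)}$.*

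*(ii) $\Phi$ is $C^\infty$ on $\Omega$.*

*(iii) $\sum_ig_iu_i=0$ on $\Omega$. On $\Gamma\cap\Omega$, we have $u_i=0$ for all $i$ and $b=-\operatorname{grad}J$.*

By (iii), the first-order change in $\Phi(W_k)$ has mean zero and size $O(\eta\sqrt{L(W_k)})$. The loss soon falls to order $\eta$, so over $\eta^{-2}$ steps these changes have total variance $O(\eta)$. Only the second-order drift remains. Part (i) lets one estimate cover both the initial fitting and the later slow motion.

**Proposition 5 (SGD tracks the flow).** *Let $T,\sigma,\delta>0$. Suppose $Y_t\in\Gamma\cap\Omega$ solves (4) on $[0,T]$ with $Y_0=\Phi(W_0)$, and put $N=\lfloor2T/(\sigma^2\eta^2)\rfloor$. There is a constant $C'$, independent of $\eta$, such that for all small enough $\eta$,*
$$
\mathbb P\big(\|W_N-Y_T\|\le C'\sqrt\eta\big)\ge1-\delta.
$$

### 3.3 Why the sharpness flow cannot stop at a wrong matrix

**Proposition 6 (Wrong interpolators are sharper).** *There is $W_\star\in\Gamma$ such that $J(W)>J(W_\star)$ whenever $W\in\Gamma$ and $M(W)\ne M_\star$.*

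**Proposition 7 (The flow recovers the target).** *From any $Y_0\in\Gamma\cap\Omega$, the solution of (4) exists for all $t\ge0$, stays in $\Gamma\cap\Omega$, and satisfies $M(Y_t)\to M_\star$.*

Property (G5) is what makes this step short. Every singular point of $\Gamma$ already has the correct product, so we never have to study the flow near one. At a wrong limit, Proposition 6 supplies an expanding direction, and full row rank turns it into exponential growth of the factors.

## 4 Discussion and future work

The direct argument also gives a rate in the step size, although the constant in Proposition 5 depends on $T$ and on the instance. Like the original proof, it gives no bound on the time $T$ needed for accuracy $\varepsilon$. Such a bound would require control of the time spent near wrong critical points, and it is a necessary step toward an explicit iteration count.

## A The deterministic branch: a short path misses the target

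*Proof of Proposition 3.* Put $\Delta_0=\|M_\star-M_0\|$, $L_k=L(W_k)$ and $\rho=32\Delta_0/\sqrt a$. Since $\kappa\ge1$, the assumption on $\alpha$ gives $\rho\le\alpha/2$.

**Step 1: the path has length at most $\rho$.** On the ball $\mathcal B=\{\|W-W_0\|\le\alpha/2\}$, the smallest singular value of each factor is at least half its initial value. By (2) and (3),
$$
\|\nabla L\|\ge\tfrac12\sqrt a\,\|G\|\ge\sqrt{a\mu L/32}\qquad\text{on }\mathcal B.\tag{5}
$$
Since $\mathcal B$ is compact, for small $\eta$ every step from $W_k\in\mathcal B$ satisfies
$$
\tfrac\eta2\|\nabla L(W_k)\|^2\le L_k-L_{k+1}\le2\sqrt{L_k}\,\big(\sqrt{L_k}-\sqrt{L_{k+1}}\big).
$$
With (5), this gives
$$
\|W_{k+1}-W_k\|=\eta\|\nabla L(W_k)\|\le4\sqrt{\frac{32}{a\mu}}\,\big(\sqrt{L_k}-\sqrt{L_{k+1}}\big),
$$
which is also true when $L_k=0$. By (G1), $L_0\le2\mu\Delta_0^2$, so the right side telescopes to at most $\rho$. By induction, the iterates stay in $\mathcal B$ and their path has length at most $\rho$. They converge to a critical point $W_\infty$, which lies in $\Gamma$ by (5).

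**Step 2: the product moves almost linearly.** By (5), $\eta\sum_k\|G(W_k)\|\le2\rho/\sqrt a$. Set $Z=-\eta\sum_kG(W_k)$, an element of $\operatorname{range}\mathcal A^*$. Summing the updates and using $\|W_k-W_0\|\le\rho$, we get
$$
W_\infty-W_0=\widehat ZW_0+E,\qquad\|E\|\le2\rho^2/\sqrt a.
$$
The derivative of the quadratic map $M$ at $W_0$ sends $\widehat ZW_0$ to $K(Z)$, and its norm is at most $\sqrt{\kappa a}$. Hence
$$
\|M(W_\infty)-M_0-K(Z)\|\le\sqrt{\kappa a}\,\|E\|+\rho^2\le3\sqrt\kappa\,\rho^2\le\frac{1536\sqrt\kappa\,\Delta_0^2}{\alpha^2}\le\frac{\Delta_0}{4\kappa}.
$$
On the other hand, (G4) gives
$$
\|M_0+K(Z)-M_\star\|=\|K(Z-Z_0)\|\ge\frac a2\|Z_0\|\ge\frac{\Delta_0}{2\kappa}.
$$
The triangle inequality finishes the proof. ∎

## B The noisy branch: wrong interpolators are sharper

*Proof of Proposition 6.* Write $\widetilde X=S_L^{1/2}XS_R^{1/2}$. Every $W$ satisfies
$$
J(W)=\tfrac12\big(\|S_L^{1/2}U\|^2+\|S_R^{1/2}V\|^2\big)\ge\|S_L^{1/2}U\|\,\|S_R^{1/2}V\|\ge\|\widetilde{M(W)}\|_*.
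$$
Take a compact singular value decomposition $\widetilde M_\star=E\Sigma F^\top$. Let $W_\star$ have factors $S_L^{-1/2}E\Sigma^{1/2}$ and $S_R^{-1/2}F\Sigma^{1/2}$, padded with zero columns. Then $M(W_\star)=M_\star$ and $J(W_\star)=\|\widetilde M_\star\|_*$.

Now let $W\in\Gamma$ with $\Delta=M(W)-M_\star\ne0$. Since $\Delta\in\ker\mathcal A$, and $S_L^{1/2},S_R^{1/2}$ have condition number at most $2$, property (G3) gives $\|\widetilde\Delta\|_*\ge4\sqrt r\,\|\widetilde\Delta\|$.

Split $\widetilde\Delta=\Delta_1+\Delta_2$ with $\Delta_2=(I-EE^\top)\widetilde\Delta(I-FF^\top)$. This splitting is orthogonal and $\operatorname{rank}\Delta_1\le2r$, so $\|\Delta_1\|_*\le\sqrt{2r}\,\|\widetilde\Delta\|$. The row and column spaces of $\Delta_2$ are orthogonal to those of $\widetilde M_\star$, so their nuclear norms add. Therefore
$$
J(W)-J(W_\star)\ge\|\Delta_2\|_*-\|\Delta_1\|_*\ge\|\widetilde\Delta\|_*-2\|\Delta_1\|_*\ge(4-2\sqrt2)\sqrt r\,\|\widetilde\Delta\|>0.\qquad∎
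$$

## C The sharpness flow has no wrong limit

*Proof of Proposition 7.* The normal space of $\Gamma_{\rm reg}$ at $Y$ has basis $(H_iY)_{i\le n}$. So (4) reads
$$
\dot Y=B(Y)Y,\qquad B(Y)=\sum_i\lambda_i(Y)H_i-S,
$$
with $\lambda$ continuous on $\Gamma_{\rm reg}$. The matrix $B(Y)$ is symmetric.

**Step 1: the flow is bounded and keeps full rank.** The trajectory is bounded because $J$ decreases and $S\succ0$. Each $H_i$ has trace zero, so
$$
\frac d{dt}\log\det(Y_tY_t^\top)=2\operatorname{tr}B(Y_t)=-2\operatorname{tr}S.
$$
On bounded time intervals, the solution thus stays in a compact subset of $\Gamma\cap\Omega$. It follows that it exists for all $t\ge0$.

**Step 2: a wrong limit has a positive eigenvalue.** Suppose $M(Y_t)\not\to M_\star$. Then the trajectory has an accumulation point $Y_\infty\in\Gamma$ with $M(Y_\infty)\ne M_\star$. By (G5), $Y_\infty\in\Gamma_{\rm reg}$. Łojasiewicz's theorem (fact (F5) in Appendix E.2) shows that $Y_t\to Y_\infty$ and that $Y_\infty$ is critical. Thus $B(Y_t)\to B_\infty:=B(Y_\infty)$ and $B_\infty Y_\infty=0$.

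For $W\in\Gamma$ we have $\langle W,H_iW\rangle=2y_i$, and so
$$
\tfrac12\langle W,B_\infty W\rangle=\langle\lambda(Y_\infty),y\rangle-J(W).
$$
This vanishes at $W=Y_\infty$. By Proposition 6, it is then positive at $W=W_\star$. Hence $B_\infty$ has an eigenvector $v$ with eigenvalue $\beta>0$.

**Step 3: a positive eigenvalue forces growth.** Choose $\theta\in(0,\beta)$ so that $Q=B_\infty-\theta I$ is invertible. Choose $t_0$ so that $E_t=B(Y_t)-B_\infty$ satisfies $\|E_t\|_{\rm op}\le\sigma_{\min}(Q)$ for $t\ge t_0$. Since $Y_{t_0}$ has full row rank, $Y_{t_0}z=v$ for some $z\in\mathbb R^m$.

The vector $w_t=Y_tz$ solves $\dot w=(\theta I+Q+E_t)w$. For $t\ge t_0$ we have $\|E_tw\|\le\|Qw\|$, so
$$
\frac d{dt}\langle w,Qw\rangle=2\theta\langle w,Qw\rangle+2\|Qw\|^2+2\langle Qw,E_tw\rangle\ge2\theta\langle w,Qw\rangle.
$$
At time $t_0$ this quadratic form equals $(\beta-\theta)\|v\|^2>0$. It therefore tends to infinity, contradicting Step 1. ∎

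## D From label noise to the flow by Taylor expansion

In this appendix, constants may depend on the sensing matrices.

### D.1 The endpoint map

*Proof of Lemma 4.* **Step 1: existence of $\Phi$, and (i).** Let $W_t$ be the gradient flow from $W\in\Omega$, on its maximal interval. Since $\dot U=-GV$ and $\dot V=-G^\top U$, the *imbalance* $U_t^\top U_t-V_t^\top V_t$ is constant.

Let $W'\in\Omega$ be any stack with this same imbalance, and put $s=\sigma_{\min}(W')$. The first $d_1$ columns of the pseudo-inverse of $W'$ form a matrix $R$ with $U'R=I$, $V'R=0$ and $\|R\|_{\rm op}\le1/s$. Multiplying the imbalance by $R^\top$ and $R$ gives
$$
(U_tR)^\top(U_tR)=I+(V_tR)^\top(V_tR)\succeq I.
$$
As $U_tR$ is square, this implies $\sigma_{\min}(U_t)\ge s$. By (2) and (3), $\dot L\le-s^2\mu L/8$, and hence
$$
\int\|G(W_t)\|\,dt\le\gamma:=C\sqrt{L(W)}/s^2.
$$
Write $W_t=\Psi_tW$, where $\dot\Psi=-\widehat G\Psi$ and $\Psi_0=I$. The inverse satisfies $\frac d{dt}\Psi^{-1}=\Psi^{-1}\widehat G$. Grönwall's inequality gives
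$$
\|\Psi_t^{\pm1}-I\|_{\rm op}\le e^\gamma-1.\tag{6}
$$

First take $W'=W$. By (6), the flow is bounded and so exists for all time. Both $\Psi_t$ and $\Psi_t^{-1}$ converge, since their derivatives are integrable, and $L(W_t)\to0$. Thus $\Phi(W)=\Psi_\infty W\in\Gamma\cap\Omega$.

Next take $W'=\Phi(W)$. If $\Phi(W)\in\mathcal K$ and $L(W)\le\ell$, then $\gamma\le C_{\mathcal K}\sqrt{L(W)}\le C_{\mathcal K}\sqrt\ell$. Since $W=\Psi_\infty^{-1}\Phi(W)$, estimate (6) yields
$$
\|W-\Phi(W)\|\le(e^\gamma-1)\|\Phi(W)\|,\qquad\sigma_{\min}(W)\ge e^{-\gamma}\sigma_{\min}(\Phi(W)).
$$
This proves (i).

**Step 2: smoothness.** Fix $Y\in\Gamma\cap\Omega$. The equation $\dot W=-\frac1n\sum_ig_i(W)H_iW$ is polynomial, so we may solve it from complex initial points. Along any solution,
$$
\dot g=-\Theta(W)g,\qquad\Theta_{ij}(W)=\tfrac1n\operatorname{tr}(W^\top H_iH_jW).
$$
The matrix $\Theta(Y)$ is real and positive definite because $Y$ is regular. So $\operatorname{Re}(\bar z^\top\Theta(W)z)\ge c\|z\|^2$ for all $z\in\mathbb C^n$ and all $W$ in some complex ball around $Y$. While the solution from $W$ stays in this ball,
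$$
\|\dot W_t\|\le C\|g(W_t)\|\le Ce^{-ct}\|g(W)\|.
$$
Since $g(Y)=0$, solutions from a small enough concentric ball never leave the first ball, and they converge uniformly. Each time-$t$ map is holomorphic in the initial point, so the uniform limit is holomorphic too. Hence $\Phi$ is smooth near $Y$.

For general $W\in\Omega$, use $\Phi=\Phi\circ\varphi_t$, where $\varphi_t$ is the smooth time-$t$ map. For large $t$, the point $\varphi_t(W)$ lies in the neighborhood just constructed around $Y=\Phi(W)$. This proves (ii).

**Step 3: the drift.** The map $\Phi$ is constant along gradient flow, so $D\Phi[\nabla L]=0$. That is,
$$
\sum_ig_iu_i=0\qquad\text{on }\Omega.\tag{7}
$$
Fix $Y\in\Gamma\cap\Omega$. Differentiating (7) in a direction $X$ gives $\sum_i\langle H_iY,X\rangle u_i(Y)=0$. The $H_iY$ are independent and $X$ is arbitrary, so every $u_i(Y)=0$. Thus $D\Phi(Y)$ vanishes on the normal space. It is the identity on the tangent space, because $\Phi$ fixes $\Gamma\cap\Omega$. So $D\Phi(Y)$ is the orthogonal projection onto the tangent space.

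Now take the Laplacian of (7) at $Y$. Both $g_i$ and $u_i$ vanish there, so only the cross terms remain:
$$
0=\sum_iDu_i(Y)[\nabla g_i(Y)]=\sum_i\Big(D^2\Phi(Y)[H_iY,H_iY]+D\Phi(Y)[H_i^2Y]\Big).
$$
Dividing by $n$ gives $b(Y)=-D\Phi(Y)[SY]=-\operatorname{grad}J(Y)$. ∎

### D.2 Three one-step inequalities

*Proof of Proposition 5.* Put $h=\sigma^2\eta^2/2$, so that $N=\lfloor T/h\rfloor$. For $k\le N$ write
$$
L_k=L(W_k),\qquad e_k=\Phi(W_k)-Y_{kh}.
$$
Note that $e_0=0$. Choose $\rho>0$ so that the closed $\rho$-neighborhood $\mathcal K$ of $\{Y_t:0\le t\le T\}$ lies in $\Omega$. Choose $\ell>L_0$ with $L_0^2/\ell^2\le\delta/3$. Let $\tau$ be the first $k\le N$ with $\|e_k\|>\rho$ or $L_k>\ell$, and set $\tau=\infty$ if there is none.

By Lemma 4(i), the iterates before time $\tau$ lie in a compact subset of $\Omega$ that does not depend on $\eta$. A step from this set has length $O(\eta)$. So for small $\eta$ and $k<\tau\wedge N$, the segment $[W_k,W_{k+1}]$ lies in a fixed, slightly larger compact subset of $\Omega$. In particular, $e_{k+1}$ is defined. On that set the Taylor remainders below are uniform, and $u_i$ and $b$ are Lipschitz. No constant below depends on $k$ or $\eta$.

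**Step 1: one step.** Let $\mathbb E_k$ denote expectation given the first $k$ steps. We claim that for $k<\tau\wedge N$,
$$
\mathbb E_kL_{k+1}\le(1-c\eta)L_k+C\eta^2,\tag{8}
$$
$$
\mathbb E_kL_{k+1}^2\le L_k^2+C\eta^2(L_k+\eta^2),\tag{9}
$$
$$
\mathbb E_k\|e_{k+1}\|^2\le(1+C\eta^2)\|e_k\|^2+C\eta^2(L_k+\eta^2).\tag{10}
$$

The step (1) has mean $-\eta\nabla L(W_k)$, and $cL_k\le\|\nabla L(W_k)\|^2\le CL_k$ by (2) and (3). A first-order expansion of $L$ therefore gives (8), together with $|L_{k+1}-L_k|\le C\eta(\sqrt{L_k}+\eta)$. Inserting both into
$$
L_{k+1}^2=L_k^2+2L_k(L_{k+1}-L_k)+(L_{k+1}-L_k)^2
$$
gives (9).

For (10), expand $\Phi$ to second order. With $i=i_k$ and all functions evaluated at $W_k$,
$$
\Phi(W_{k+1})-\Phi(W_k)=-\eta(g_i-\xi_k)u_i+\tfrac{\eta^2}2(g_i-\xi_k)^2D^2\Phi[H_iW_k,H_iW_k]+O(\eta^3).
$$
The first term has mean zero by (7). Its size is $O(\eta\sqrt{L_k})$, because $u_i$ vanishes at $\Phi(W_k)$ and $\|W_k-\Phi(W_k)\|\le C\sqrt{L_k}$. The second term has mean $h\,b(W_k)+O(\eta^2L_k)$, because $(g_i-\xi_k)^2$ averages over $\xi_k$ to $\sigma^2+g_i^2$.

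Lemma 4 also gives
$$
Y_{(k+1)h}-Y_{kh}=h\,b(Y_{kh})+O(h^2),\qquad\|W_k-Y_{kh}\|\le\|e_k\|+C\sqrt{L_k}.
$$
Subtracting the two increments, we obtain
$$
\|\mathbb E_k(e_{k+1}-e_k)\|\le C\eta^2\big(\|e_k\|+\sqrt{L_k}+\eta\big),\qquad\|e_{k+1}-e_k\|\le C\eta\big(\sqrt{L_k}+\eta\big).
$$
Expanding $\|e_k+(e_{k+1}-e_k)\|^2$ proves (10).

**Step 2: summation.** Let $x_k=\mathbb E[L_k\mathbf 1_{\tau>k}]$. By (8), $x_{k+1}\le(1-c\eta)x_k+C\eta^2$, so $x_k\le(1-c\eta)^kL_0+C\eta$. Since $N\asymp\eta^{-2}$,
$$
x_N\le C\eta,\qquad\eta^2\sum_{k<N}(x_k+\eta^2)\le C\eta,\qquad(1+C\eta^2)^N=O(1).
$$
Iterating (9) and (10) for the stopped process now gives
$$
\mathbb EL_{N\wedge\tau}^2\le L_0^2+C\eta,\qquad\mathbb E\|e_{N\wedge\tau}\|^2\le C\eta.
$$
By Markov's inequality, for small $\eta$,
$$
\mathbb P(\tau\le N)\le\frac{L_0^2+C\eta}{\ell^2}+\frac{C\eta}{\rho^2}\le\frac{2\delta}3.
$$
On $\{\tau>N\}$ we have $\|W_N-Y_T\|\le C\sqrt{L_N}+\|e_N\|+Ch$. Hence $\mathbb E[\|W_N-Y_T\|^2\mathbf 1_{\tau>N}]\le C\eta$. For large enough $C'$, Markov's inequality bounds $\mathbb P(\tau>N,\ \|W_N-Y_T\|>C'\sqrt\eta)$ by $\delta/3$. ∎

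## E Completing the proof of Theorem 1

### E.1 The sensing event and the theorem

*Proof of Lemma 2.* We use facts (F1)–(F4) below. Each of (G1)–(G4) will fail with probability at most $Ce^{-cn}$, and (G5) with probability zero, so a union bound concludes.

(G1) Apply (F1) to the $n\times d_1d_2$ matrix of $\mathcal A$ with $t=0.04\sqrt{d_1d_2}$, using $n\le d_1d_2/2$.

(G2) We have $nS_L=XX^\top$ for the $d_1\times nd_2$ Gaussian matrix $X=[A_1\ \cdots\ A_n]$. If $n\ge36(d_1+d_2)$, then (F1) with $t=\sqrt n/6$ puts the singular values of $X$ in $[\frac23\sqrt{nd_2},\frac43\sqrt{nd_2}]$. The argument for $S_R$ is the same.

(G3) Let $\mathcal T=\{\Delta:\|\Delta\|=1,\ \|\Delta\|_*\le16\sqrt r\}$. By (F1), its Gaussian width is at most
$$
16\sqrt r\,\mathbb E\|A_1\|_{\rm op}\le16\sqrt r\,(\sqrt{d_1}+\sqrt{d_2}).
$$
Since $n\ge Cr(d_1+d_2)$, fact (F2) shows that $\ker\mathcal A$ misses $\mathcal T$.

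(G4) The distance in question is the norm of the projection of $Z_0$ onto $\ker\mathcal A$. This kernel is a uniformly random subspace of dimension $d_1d_2-n\ge d_1d_2/2\ge n$. Apply (F3).

(G5) Let $\mathcal O=\{W:M(W)\ne M_\star\}$, an open set. For $W\in\mathcal O$ define $F(\mathcal A,W)=\mathcal A(M(W)-M_\star)$. For each such $W$, the map $\mathcal A\mapsto F(\mathcal A,W)$ is linear and onto $\mathbb R^n$. By (F4), for almost every $\mathcal A$, the map $g=F(\mathcal A,\cdot)$ has surjective derivative at each of its zeros in $\mathcal O$. This is (G5), and the Gaussian law has a density. ∎

*Proof of Theorem 1.* Work on the event of Lemma 2. Part (a) is Proposition 3.

For (b), Lemma 4 gives $Y_0=\Phi(W_0)\in\Gamma\cap\Omega$. By Proposition 7, there is $T>0$ with $\|M(Y_T)-M_\star\|<\varepsilon\|M_\star\|$. By continuity, the same inequality holds on a ball around $Y_T$. Take $N_\eta=\lfloor2T/(\sigma^2\eta^2)\rfloor$. For all small enough $\eta$, Proposition 5 puts $W_{N_\eta}$ in that ball with probability at least $1-\delta$. ∎

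### E.2 Classical results used in the proof

In (F1) and (F2), $X$ is a $p\times q$ matrix with independent $N(0,1)$ entries. All constants are universal.

**(F1) Gaussian singular values** (Davidson & Szarek, 2001, Theorem II.13). We have $\mathbb E\|X\|_{\rm op}\le\sqrt p+\sqrt q$. If $p\le q$ and $t\ge0$, then with probability at least $1-2e^{-t^2/2}$, all $p$ singular values of $X$ lie within $\sqrt p+t$ of $\sqrt q$.

**(F2) Gordon's escape theorem** (Vershynin, 2018, Theorem 9.4.7). Let $\mathcal T$ be a subset of the unit sphere of $\mathbb R^q$, with Gaussian width $w=\mathbb E\sup_{x\in\mathcal T}\langle\zeta,x\rangle$, where $\zeta\sim N(0,I_q)$. If $p\ge Cw^2$, then $\mathcal T\cap\ker X=\emptyset$ with probability at least $1-2e^{-cp}$.

**(F3) Random projections** (Vershynin, 2018, Lemma 5.3.2). Let $P$ be the orthogonal projection onto a uniformly random $p$-dimensional subspace of $\mathbb R^q$. For fixed $z$, we have $\|Pz\|^2\ge\frac p{2q}\|z\|^2$ with probability at least $1-2e^{-cp}$.

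**(F4) Parametric Sard theorem** (Guillemin & Pollack, 1974, Chapter 2, Section 3). Let $\mathcal O\subset\mathbb R^q$ be open, and let $F:\mathbb R^p\times\mathcal O\to\mathbb R^n$ be smooth with everywhere surjective derivative. For almost every $x\in\mathbb R^p$, the derivative of $F(x,\cdot)$ is surjective at each of its zeros.

**(F5) Łojasiewicz's theorem** (Łojasiewicz, 1984; for manifolds, see Lageman, 2007). Let $f$ be a real-analytic function on a real-analytic submanifold $\mathcal M$ of Euclidean space. If a solution of $\dot x=-\operatorname{grad}f(x)$ on $[0,\infty)$ has an accumulation point in $\mathcal M$ as $t\to\infty$, then it converges to that point, and the point is critical for $f$.
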